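\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\Act}{Act}
\DeclareMathOperator{\Var}{Var}

\title{Why Do Reciprocal Widths Control Gradients in ReLU Nets?\\
A Proof Without Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanin proved that the fluctuations of the input-output Jacobian of a random
fully connected ReLU net grow exponentially in the sum of its reciprocal hidden
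widths. His proof counts collections of paths through the network. We give a
short proof that follows one scalar from layer to layer, using a sign flip and
two elementary moment inequalities. It covers all the weight distributions of
the original theorem, gives the same fourth moment constants, and removes the
restriction on the widths in the bound for higher moments. The same sign flip
yields Hanin's estimates for the empirical variance of the squared entries of
the Jacobian.
\end{abstract}

\section{Introduction}
Gradient descent works poorly when the derivatives it uses are spread over many
orders of magnitude. This is the exploding and vanishing gradient problem
(EVGP). Hanin \cite{Han18} determined when it occurs at initialization in a
fully connected ReLU net with layer widths $n_0,\ldots,n_d$ and independent
symmetric weights of variance $2/\text{fan-in}$. Every entry $Z_{p,q}$ of the
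input-output Jacobian has second moment $1/n_0$, but its fourth moment grows
exponentially in
\[
\beta=\sum_{j=1}^{d-1}\frac1{n_j},
\]
and its higher moments grow at most exponentially in $\beta$.

This article gives a simpler proof. Differentiate the neurons of layer $j$ with
respect to one input coordinate, and let $S_j$ be the mean square of these
derivatives. Given the earlier layers, $S_j$ is an average of $n_j$ independent
copies of a variable with mean $S_{j-1}$. Each copy is switched off half of the
time, so its variance is at least $S_{j-1}^2$. Its $K$-th moment is at most a
constant times $S_{j-1}^K$. Layer $j$ therefore multiplies $\E[S^2]$ by at
least $1+1/n_j$ and multiplies $\E[S^K]$ by at most $1+O(1/n_j)$. Our
contributions are the following.

\begin{enumerate}
\item \textbf{We prove the main theorem of \cite{Han18} without a sum over
paths} (Theorem \ref{T:slope}). We also have no need to replace the activation
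pattern by an independent one. The entire proof is Appendix \ref{S:slope-pf}.

\item \textbf{One computation bounds all even moments at all widths.} The
hypothesis $K<\min_j n_j$ in the original bound on $\E[Z_{p,q}^{2K}]$
disappears, and the constant is explicit. Setting $K=2$ gives exactly the
original upper bound on the fourth moment.

\item \textbf{We obtain the estimates for the empirical variance from the same
lemma} (Theorem \ref{T:quenched}). The growth factor $1+1/n_j$ does not require
positivity, so it also applies to the difference of the mean squares attached
to two input coordinates.
\end{enumerate}

\subsection{Practical Implications}
The advice of \cite{Han18} is to keep $\beta$ small, and the proof here shows
that doing so controls all hidden layers at once. Indeed, $n_0S_j$ is a
martingale starting at $1$ by \eqref{E:one-neuron}. Doob's maximal inequality
and \eqref{E:iterate} give, for $t>0$,
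\[
\mathbb P\Big(\max_{j<d}|n_0S_j-1|\geq t\Big)
\leq \frac{\exp(6\tmu_{4,\max}\beta)-1}{t^2},
\]
where $\tmu_{4,\max}$ is the largest kurtosis of the weight distributions.

Our analysis shares the limitations of \cite{Han18}: it treats one fixed input,
ReLU activations, and independent weights. We also make no attempt to optimize
the constant multiplying $\beta$, which for wide layers was found in
\cite{HN20}.

\section{Relation to Prior Work}
The proof in \cite{Han18} has three stages. It writes $\E[Z_{p,q}^{2K}]$ as a
sum over $2K$-tuples of paths. It then reduces to $K$-tuples, with
multiplicities controlled by an induction on depth. Finally, it counts
$K$-tuples according to the layers in which their paths meet. The empirical
variance requires a further comparison of two such sums.

Hanin and Nica \cite{HN20} obtain sharp moment asymptotics for the norm of the
Jacobian applied to a vector, assuming an atomless weight law and
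$\binom K2<\min_jn_j$. They first show, by conjugating with random signs, that
the activation pattern can be replaced by independent Bernoulli variables, and
they then count paths. They use a martingale indexed by the layers in the
separate proof of their central limit theorem. The lecture notes
\cite[\S5.5]{BH23} also compute the fourth moment by paths. For Gaussian
weights there is a shortcut: rotation invariance turns the squared norm into a
product of independent scaled chi-squared variables with random degrees of
freedom (see \cite{HJR22} and the references there). General symmetric weights
lack this invariance.

Conditioning on one layer at a time is not new. The closest work in method is
that of Hanin and Rolnick \cite{HR18}. They treat the mean square of the
\emph{activations} by martingale methods and bound its second moment above and
below by exponentials in $\sum_j1/n_j$. For $K\leq2$, our proof of Theorem
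\ref{T:slope} carries their idea over to derivatives. Orvieto et al.\
\cite{OKP21} give an exact two-dimensional recursion for fourth moments at
constant width, and apply it to gradients and Hessians. Layerwise moment
recursions also appear in \cite{LGW20}, for Gaussian weights, and in
\cite{Cel26}, for the outputs of networks with general weights.

The individual ingredients are known as well. The sign flip in Lemma
\ref{L:flip} is the one used in \cite[Appendix A]{Han18}, and for second
moments it goes back at least to \cite{HZRS15}. Lemma \ref{L:moments}(a) is
Khintchine's inequality with its classical proof. Lemma \ref{L:moments}(b) is
the birthday bound, and it takes the place of the collision counts in
\cite{Han18,HN20}. What we add is the observation that these facts alone give
Theorems \ref{T:slope} and \ref{T:quenched} in full. All three are proved
below.

\section{Defining the EVGP for Feed-Forward Networks}\label{S:EVGP}
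We recall the two definitions of \cite{Han18}. Fix an infinite sequence of
widths and of weight and bias distributions, and let $\N_d$ be the random net
formed by the first $d$ layers (Definition \ref{D:net}). We write
$a_d=\Theta(1)$ if $0<\liminf a_d\leq\limsup a_d<\infty$. Both definitions ask
that $\E[Z_{p,q}^2]$ stay constant, which is automatic by Theorem
\ref{T:slope}.

When discussing such families, we assume that each normalized moment of the
weights is bounded uniformly over the layers. This is implicit in \cite{Han18},
whose constants would otherwise depend on $d$. In the quenched case it is
needed only for the fourth moment.

\subsection{Annealed Exploding and Vanishing Gradients}
The annealed definition concerns one entry of the Jacobian across
initializations. The family $\N_d$ \emph{avoids the annealed EVGP} if
\[
\Var[Z_{p,q}^2]=\Theta(1)\qquad\text{and}\qquad
\sup_d\E[Z_{p,q}^{2K}]<\infty\quad\text{for all }K\geq3.
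\]
Theorem \ref{T:slope} gives $\Var[Z_{p,q}^2]\geq(2e^{\beta/2}-1)/n_0^2$ and
bounds every moment in terms of $\beta$. So this property is equivalent to
$\sum_{j\geq1}1/n_j<\infty$.

\subsection{Quenched Exploding and Vanishing Gradients}
The quenched definition compares the $M=n_0n_d$ entries within one
initialization. Put
\begin{equation}\label{E:empvar}
\widehat{\Var}[Z^2]=\frac1M\sum_{p,q}Z_{p,q}^4
-\Big(\frac1M\sum_{p,q}Z_{p,q}^2\Big)^2.
\end{equation}
The family \emph{avoids the quenched EVGP} if
$\E\big[\widehat{\Var}[Z^2]\big]=\Theta(1)$. By Theorem \ref{T:quenched}, the
criterion is the same as in the annealed case.

\section{Notation and Main Results}
\subsection{Definition of Random Networks}
Fix positive integers $d,n_0,\ldots,n_d$ and an input
$\Act^{(0)}=x\in\R^{n_0}$. Neuron $i$ of layer $j$ has a vector of incoming
weights $w_i^{(j)}=(w_{a,i}^{(j)})_{a=1}^{n_{j-1}}$ and a bias $b_i^{(j)}$. For
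$1\leq j\leq d$ and $1\leq i\leq n_j$, set
\[
\act_i^{(j)}=b_i^{(j)}+\inprod{w_i^{(j)}}{\Act^{(j-1)}},\qquad
\Act_i^{(j)}=\max\{0,\act_i^{(j)}\}.
\]
The entries of the input-output Jacobian are
$Z_{p,q}=\partial\Act_q^{(d)}/\partial x_p$.

\begin{definition}[Random nets, as in \cite{Han18}]\label{D:net}
In a random net, all weights and biases are independent. The weights of layer
$j$ have a symmetric law $\mu^{(j)}$ with variance $2/n_{j-1}$. The biases of
layer $j$ have a symmetric law $\nu^{(j)}$ without atoms.
\end{definition}

\subsection{Results}
Write $\mu_r^{(j)}$ for the $r$-th moment of $\mu^{(j)}$, and for integers
$K\geq1$ set
\[
\tmu_{2K}^{(j)}=\frac{\mu_{2K}^{(j)}}{(\mu_2^{(j)})^K},\qquad
\tmu_{2K,\max}=\max_{1\leq j\leq d}\tmu_{2K}^{(j)},\qquad
A_K=2^{K-1}(2K-1)!!\;\tmu_{2K,\max}.
\]
In particular $A_2=6\tmu_{4,\max}$. The theorems are numbered as in
\cite{Han18}. Infinite moments are allowed in the first two, with the
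convention $0\cdot\infty=0$.

\begin{theorem}\label{T:slope}
For every random net, every fixed input, and all $p,q$,
\begin{equation}\label{E:Z2}
\E[Z_{p,q}^2]=\frac1{n_0}
\end{equation}
and
\begin{equation}\label{E:Z4}
\frac2{n_0^2}\,e^{\beta/2}\leq\E[Z_{p,q}^4]\leq
\frac{6\tmu_{4,\max}}{n_0^2}\exp\lr{6\tmu_{4,\max}\beta}.
\end{equation}
For every integer $K\geq1$,
\begin{equation}\label{E:Z2K}
\E[Z_{p,q}^{2K}]\leq\frac{A_K}{n_0^K}\exp\lr{\binom K2A_K\beta}.
\end{equation}
\end{theorem}

\begin{remark}
The higher moment bound of \cite{Han18} reads
$\E[Z_{p,q}^{2K}]\leq C_{K,\mu}n_0^{-K}\exp(C_{K,\mu}\beta)$ and assumes
$K<\min_{1\leq j<d}n_j$. By \eqref{E:Z2K}, it holds at all widths with
$C_{K,\mu}=K^2A_K$.
\end{remark}

Appendix \ref{S:slope-pf} contains the proof of Theorem \ref{T:slope}. The next
result, proved in Appendix \ref{S:quenched-pf}, concerns the empirical variance
\eqref{E:empvar}, which vanishes when $M=1$.

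\begin{theorem}\label{T:quenched}
Consider a random net with $M=n_0n_d\geq2$, and let $\eta=(n_0-1)/(M-1)$. Then
\begin{align}
\label{E:q-ub}
\E\big[\widehat{\Var}[Z^2]\big]&\leq\lr{1-\frac1M}
\frac{6\tmu_{4,\max}}{n_0^2}\exp\lr{6\tmu_{4,\max}\beta},\\
\label{E:q-lb}
\E\big[\widehat{\Var}[Z^2]\big]&\geq\frac1{n_0^2}\lr{1-\frac1M}
\lr{1-\eta+\frac{4\eta}{n_1}\big(\tmu_4^{(1)}-1\big)e^{-1/n_1}}e^{\beta/2}.
\end{align}
A family $\N_d$ as in \S\ref{S:EVGP} avoids the quenched EVGP exactly when
$\sum_{j\geq1}1/n_j<\infty$.
\end{theorem}

Neither proof uses the exact path formula of \cite{Han18}. We include that
formula for completeness, in a form that covers mixed moments. A path from $p$
to $q$ is a sequence $\gamma(0)=p,\gamma(1),\ldots,\gamma(d)=q$ with
$1\leq\gamma(j)\leq n_j$. For a tuple $\Gamma=(\gamma_k)$ of paths, let
$\Gamma(j)$ be the set of values $\gamma_k(j)$, and let $|\Gamma_{a,i}(j)|$ be
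the number of $k$ with $\gamma_k(j-1)=a$ and $\gamma_k(j)=i$.

\begin{theorem}\label{T:paths}
Consider a random net whose weights have finite moments of order $2K$. If each
output neuron occurs an even number of times among $q_1,\ldots,q_{2K}$, then
for all $p_1,\ldots,p_{2K}$,
\[
\E\Big[\prod_{k=1}^{2K}Z_{p_k,q_k}\Big]=\sum_\Gamma\prod_{j=1}^dC_j(\Gamma),
\qquad
C_j(\Gamma)=2^{-|\Gamma(j)|}
\prod_{\substack{a\in\Gamma(j-1)\\ i\in\Gamma(j)}}
\mu^{(j)}_{|\Gamma_{a,i}(j)|}.
\]
Here $\Gamma=(\gamma_1,\ldots,\gamma_{2K})$, and $\gamma_k$ ranges over the
paths from $p_k$ to $q_k$.
\end{theorem}

The proof, in Appendix \ref{S:paths-pf}, is a condensed form of the original
one.

\newpage
\appendix

\section{Proof of Theorem \ref{T:slope}}\label{S:slope-pf}
Let $\E_j$ denote expectation over the weights and biases of layer $j$, with
the earlier layers held fixed. When working in layer $j$, write
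$w_i=w_i^{(j)}$ and $\xi_i={\bf 1}\{\act_i^{(j)}>0\}$. Under $\E_j$, the pairs
$(w_i,\xi_i)$, $1\leq i\leq n_j$, are i.i.d. Since the biases have no atoms,
almost surely no $\act_i^{(j)}$ is zero. The chain rule therefore applies to
the vectors $Z_p^{(j)}=\partial\Act^{(j)}/\partial x_p$ and gives
\begin{equation}\label{E:chain}
Z_{p,i}^{(j)}=\xi_i\inprod{w_i}{Z_p^{(j-1)}},\qquad
Z_{p,i}^{(0)}={\bf 1}\{i=p\}.
\end{equation}

\begin{lemma}\label{L:flip}
Let $f:\R^{n_{j-1}}\to\R$ be an even function, possibly depending on the
earlier layers, and let $X_i=\xi_if(w_i)$. If $f(w_i)$ is nonnegative or
integrable, then
\begin{equation}\label{E:half}
\E_j[X_i]=\tfrac12\E_j[f(w_i)].
\end{equation}
If this mean $m$ is finite, then
\begin{equation}\label{E:growth}
\E_j[X_i^2]\geq2m^2,\qquad
\E_j\Big[\Big(\frac1{n_j}\sum_iX_i\Big)^2\Big]\geq\Big(1+\frac1{n_j}\Big)m^2.
\end{equation}
\end{lemma}

\begin{proof}
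Negating $w_i$ and $b_i^{(j)}$ preserves their joint law, fixes $f(w_i)$, and
almost surely turns $\xi_i$ into $1-\xi_i$. This proves \eqref{E:half}. Applied
to $f^2$, it gives
$\E_j[X_i^2]=\frac12\E_j[f(w_i)^2]\geq\frac12(2m)^2=2m^2$. By independence, the
second moment of the average is $\frac1{n_j}\E_j[X_1^2]+(1-\frac1{n_j})m^2$.
\end{proof}

\begin{lemma}\label{L:moments}
Let $Y_1,\ldots,Y_n$ be i.i.d.\ and let $K\geq1$ be an integer.
\begin{itemize}
\item[(a)] If the $Y_i$ are symmetric and $u\in\R^n$, then
$\E\big[(\sum_iu_iY_i)^{2K}\big]\leq(2K-1)!!\;\E[Y_1^{2K}]\,\norm{u}^{2K}$.
\item[(b)] If the $Y_i$ are nonnegative, then
$\E\big[(\frac1n\sum_iY_i)^K\big]\leq(\E Y_1)^K+\frac1n\binom K2\E[Y_1^K]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Expand the power. By symmetry, the term indexed by $(i_1,\ldots,i_{2K})$
has mean zero unless the $2K$ positions can be matched in pairs carrying equal
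indices. In that case $\prod_ku_{i_k}\geq0$, and
$\E[\prod_kY_{i_k}]\leq\E[Y_1^{2K}]$ by H\"older's inequality. There are
$(2K-1)!!$ matchings, and the sum of $\prod_ku_{i_k}$ over the tuples
compatible with any one of them is $\norm{u}^{2K}$.

(b) The left side is the average of $\E[Y_{i_1}\cdots Y_{i_K}]$ over all $n^K$
tuples. A tuple of distinct indices contributes $(\E Y_1)^K$. The other tuples
form a fraction at most $\binom K2/n$ of the total, and each contributes at
most $\E[Y_1^K]$ by H\"older's inequality.
\end{proof}

To prove the theorem, fix $p$ and put $S_j=\norm{Z_p^{(j)}}^2/n_j$, so that
$S_0=1/n_0$. By \eqref{E:chain}, $S_j$ is the average of the $n_j$ variables
\[
X_i=\big(Z_{p,i}^{(j)}\big)^2=\xi_if(w_i),\qquad
f(w)=\inprod{w}{Z_p^{(j-1)}}^2.
\]
The weights are centered with variance $2/n_{j-1}$, so
$\E_j[f(w_i)]=2S_{j-1}$, and Lemma \ref{L:moments}(a) gives
$\E_j[f(w_i)^K]\leq(2K-1)!!\,\tmu_{2K}^{(j)}(2S_{j-1})^K$. Hence, by Lemma
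\ref{L:flip}, a single neuron satisfies
\begin{equation}\label{E:one-neuron}
\E_j[X_i]=S_{j-1},\qquad
\E_j[X_i^2]\geq2S_{j-1}^2,\qquad
\E_j[X_i^K]\leq A_KS_{j-1}^K.
\end{equation}
By \eqref{E:growth} and Lemma \ref{L:moments}(b), the average satisfies
\[
\E_j[S_j]=S_{j-1},\qquad
\E_j[S_j^2]\geq\Big(1+\frac1{n_j}\Big)S_{j-1}^2,\qquad
\E_j[S_j^K]\leq\Big(1+\binom K2\frac{A_K}{n_j}\Big)S_{j-1}^K.
\]
Take expectations, iterate over $j=1,\ldots,d-1$, and use $1+t\leq e^t$. With
$P=\prod_{j=1}^{d-1}(1+1/n_j)$, we get
\begin{equation}\label{E:iterate}
\E[S_{d-1}]=\frac1{n_0},\qquad
\E[S_{d-1}^2]\geq\frac P{n_0^2},\qquad
\E[S_{d-1}^K]\leq\frac1{n_0^K}\exp\lr{\binom K2A_K\beta}.
\end{equation}
In layer $d$ we have $X_q=Z_{p,q}^2$. So \eqref{E:one-neuron} and
\eqref{E:iterate} give \eqref{E:Z2}, \eqref{E:Z2K}, and
$\E[Z_{p,q}^4]\geq2P/n_0^2$. Since $1+t\geq e^{t/2}$ on $[0,1]$, we have
$P\geq e^{\beta/2}$, which gives the lower bound in \eqref{E:Z4}. The upper
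bound is \eqref{E:Z2K} with $K=2$. \hfill$\square$

\section{Proof of Theorem \ref{T:quenched}}\label{S:quenched-pf}
An empirical variance is half the mean squared difference over all ordered
pairs. Therefore $\E\big[\widehat{\Var}[Z^2]\big]$ is $1-1/M$ times the average
of
\[
\Delta=\tfrac12\E\big[(Z_{p,q}^2-Z_{p',q'}^2)^2\big]
\]
over the ordered pairs $(p,q)\neq(p',q')$. A fraction $\eta$ of these pairs
have $q=q'$. Since $\Delta\leq\frac12\E[Z_{p,q}^4+Z_{p',q'}^4]$, the upper
bound \eqref{E:q-ub} follows from \eqref{E:Z4}. For the lower bound there are
two cases.

\medskip\noindent\emph{Case $q\neq q'$.} An output neuron that is switched off
has zero derivative, so in layer $d$
\[
(Z_{p,q}^2-Z_{p',q'}^2)^2\geq(1-\xi_{q'})Z_{p,q}^4+(1-\xi_q)Z_{p',q'}^4.
\]
Under $\E_d$ the two neurons are independent, and $\xi_q,\xi_{q'}$ have mean
$1/2$. By \eqref{E:Z4},
\begin{equation}\label{E:case1}
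\Delta\geq\tfrac14\E[Z_{p,q}^4+Z_{p',q'}^4]\geq\frac{e^{\beta/2}}{n_0^2}.
\end{equation}

\medskip\noindent\emph{Case $q=q'$, $p\neq p'$.} Put
$T_j=\big(\norm{Z_p^{(j)}}^2-\norm{Z_{p'}^{(j)}}^2\big)/n_j$. In layer $j$,
apply Lemma \ref{L:flip} to
\[
f(w)=\inprod{w}{Z_p^{(j-1)}}^2-\inprod{w}{Z_{p'}^{(j-1)}}^2.
\]
The $X_i$ have mean $T_{j-1}$ and average $T_j$, and in layer $d$ we have
$X_q=Z_{p,q}^2-Z_{p',q}^2$. So \eqref{E:growth} gives
\begin{equation}\label{E:T}
\E[T_j^2]\geq\Big(1+\frac1{n_j}\Big)\E[T_{j-1}^2],\qquad
\Delta\geq\E[T_{d-1}^2].
\end{equation}
In the first layer the $X_i$ are i.i.d.\ with mean $T_0=0$, and by
\eqref{E:half} their variance is
\[
v=\tfrac12\E\Big[\big((w_{p,1}^{(1)})^2-(w_{p',1}^{(1)})^2\big)^2\Big]
=\frac{4}{n_0^2}\big(\tmu_4^{(1)}-1\big).
\]
Thus $\E[T_1^2]=v/n_1$. For $d\geq2$, \eqref{E:T} yields
\[
\Delta\geq\frac v{n_1}\prod_{j=2}^{d-1}\Big(1+\frac1{n_j}\Big)
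=\frac{vP}{n_1+1}.
\]
The bound $\Delta\geq vP/(n_1+1)$ also holds for $d=1$, where $\Delta=v/2$ and
$P=1$. Since $n_1+1\leq n_1e^{1/n_1}$,
\begin{equation}\label{E:case2}
\Delta\geq\frac4{n_1}\big(\tmu_4^{(1)}-1\big)e^{-1/n_1}\,
\frac{e^{\beta/2}}{n_0^2}.
\end{equation}
Averaging \eqref{E:case1} and \eqref{E:case2} with weights $1-\eta$ and $\eta$
proves \eqref{E:q-lb}.

\medskip
For the last assertion, let $V_d=\E\big[\widehat{\Var}[Z^2]\big]$ for the net
$\N_d$, and note that $(1-1/M)(1-\eta)=1-1/n_d$. If $\sum_j1/n_j$ converges,
then $n_d\to\infty$, and \eqref{E:q-ub} and \eqref{E:q-lb} give
$V_d=\Theta(1)$. If the series diverges and $n_d\geq2$ infinitely often, then
$V_d$ is unbounded by \eqref{E:q-lb}. In the remaining case, $n_d=1$ for all
large $d$. For these $d$ we have
$V_d=\frac1{2n_0^2}\sum_{p\neq p'}\E[T_d^2]$, with $T_d$ formed from the pair
$p,p'$. Then $V_{d+1}\geq2V_d$ by \eqref{E:T}, which rules out $V_d=\Theta(1)$.
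\hfill$\square$

\section{Proof of Theorem \ref{T:paths}}\label{S:paths-pf}
We induct on $d$, starting from $d=0$, where both sides equal
$\prod_k{\bf 1}\{p_k=q_k\}$. Let $d\geq1$ and $Q=\{q_1,\ldots,q_{2K}\}$. By
\eqref{E:chain},
\[
\prod_kZ_{p_k,q_k}^{(d)}=\prod_{q\in Q}\xi_qf_q(w_q),\qquad
f_q(w)=\prod_{k:\,q_k=q}\inprod{w}{Z_{p_k}^{(d-1)}}.
\]
Each $f_q$ is even by hypothesis, and the factors are independent under $\E_d$.
Applying \eqref{E:half} to each factor and expanding the inner products gives
\[
\E_d\Big[\prod_kZ_{p_k,q_k}^{(d)}\Big]
=\sum_{a_1,\ldots,a_{2K}}
\Big(2^{-|Q|}\,\E\Big[\prod_kw_{a_k,q_k}^{(d)}\Big]\Big)
\prod_kZ_{p_k,a_k}^{(d-1)}.
\]
The coefficient in parentheses equals $C_d(\Gamma)$ for any $\Gamma$ whose last
edges are $(a_k,q_k)$. By symmetry it vanishes unless each of these edges
occurs an even number of times. In that case each neuron of layer $d-1$ occurs
an even number of times among the $a_k$, so the inductive hypothesis applies to
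$\prod_kZ_{p_k,a_k}^{(d-1)}$. Taking expectations gives the formula at depth
$d$. \hfill$\square$

\end{document}
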